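# A Short Proof that Finite Inputs Achieve Capacity on the Gaussian MAC with Peak Constraints or Bufferless Energy Harvesters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real Gaussian multiple access channel (GMAC) in two settings. Either the users have fixed peak powers, or they harvest i.i.d. energy that cannot be stored and is known to all encoders and the decoder. Rajesh, Deekshith and Sharma stated that discrete inputs achieve the boundary of the capacity region in both settings. We give a short proof, for any number of users, that the whole region is achieved by time sharing among inputs that take finitely many values in each energy state. The proof has one main step: a bounded input with infinite support can be reweighted and then quantized so that every rate bound involving that user increases. No optimality conditions are needed.

**Keywords:** Gaussian multiple access channel, peak power constraint, energy harvesting, discrete inputs.

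## I. Introduction

A sensor that harvests energy but cannot store it has a peak power constraint that changes from slot to slot. Several such sensors reporting to one receiver form an amplitude limited GMAC. Practical transmitters use finite constellations, so one would like to know that these lose no rate.

In this paper we reprove the main result of Rajesh, Deekshith and Sharma [1, Theorems 1 and 2], which answers this question when the energy arrivals are i.i.d. and known to all terminals. For a single user, we show that any input with infinite support is beaten by a finite one in all of that user's rate bounds at once. Replacing the users one after another then proves discreteness. The results of [1] on infinite buffers and on partial state information are not treated here.

We first review earlier work. Smith [2] proved that the optimal input of the peak constrained single user channel is finite. He shows that a maximizer exists, derives Kuhn–Tucker conditions from concavity and weak differentiability, and shows that an analytic function cannot satisfy them on an infinite set. The method was extended to other noise laws in [3], [4]. The proof in [5] starts from the same conditions and counts zeros by total positivity. The shortest single user proof we know [6, Secs. 1 and 2.1] also follows Smith's outline.

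For the GMAC, [1] applies [3] at two successive decoding corners and joins them by a segment. The capacity region is the convex hull of a union of pentagons, and [1] does not show that this segment lies on its boundary. The whole boundary was treated by Ozel and Ulukus [7] and by Mamandipoor, Moshksar and Khandani [8], who extend Smith's method to two users. These are the closest results to ours. We know them from summaries and have not compared their proofs line by line.

Our proof uses no maximizing input, concavity, weak derivative or Kuhn–Tucker condition. It also needs no reduction to weighted sum rates and no distinction between parts of the boundary. Compactness serves only to show that the region is closed.

The ingredients are old. From Smith we keep the marginal entropy density and the fact that a nonzero analytic function has isolated zeros. Tail estimates for that density are standard [3], [4]. Multiplicative reweighting is familiar from the Blahut–Arimoto algorithm [9] and from cardinality bounds [10]. The choice of a least norm convex combination as a common direction of improvement comes from multiobjective optimization [11]. Our contribution is to combine these with quantization into a direct replacement argument.

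Section II sets up the model. Section III proves the theorem, first for fixed peak powers and then for harvested energy. Section IV concludes. Appendix A contains a closedness argument for general energy distributions.

## II. Model and Notation

There are $M$ users, and the output in slot $k$ is
$$W_k=X_k(1)+\dots+X_k(M)+N_k .$$
The noise is i.i.d. Gaussian. After scaling, it has the standard normal density $\varphi$. User $i$ must satisfy $X_k(i)^2\le Y_k(i)$. The energy vectors $Y_k\in[0,\infty)^M$ are i.i.d. copies of a vector $Y$, independent of the noise and the messages. Every encoder and the decoder learn $Y_k$ in slot $k$. Fixed peak powers are the case of constant $Y$. The capacity region $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing average error probability. Logarithms are natural.

Let $\mathcal F$ be the set of probability laws on $[-1,1]$, which is a compact metric space under weak convergence. The laws with finitely many rational mass points and rational masses form a countable dense subset $\mathcal F_0$. An input is *finite* if its support is finite.

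Given a state $y$ and $F=(F_1,\dots,F_M)\in\mathcal F^M$, the inputs are $X(i)=\sqrt{y_i}\,U_i$, with independent $U_i\sim F_i$. For each nonempty set $S$ of users put
$$J_S(y,F)=I\big(X(S);W\mid X(S^c)\big)=h\Big(\sum_{i\in S}X(i)+N\Big)-h(N).$$
For a vector $v=(v_S)$ define the polytope
$$\mathcal R(v)=\Big\{R\in[0,\infty)^M:\ \sum_{i\in S}R_i\le v_S\ \text{ for all }S\Big\}.$$
For two users, $\mathcal R(J(y,F))$ is the usual pentagon.

We take as known the coding theorem for a memoryless MAC. It says that the capacity region is the closed convex hull of the polytopes with $v_S=I(X(S);\text{output}\mid X(S^c))$, over independent inputs from the permitted alphabets. See [12, Sec. 15.3], and [13] for the usual passage to continuous alphabets.

A rate vector is *achieved by time sharing* among finitely many input choices if it is a convex combination, with positive weights, of points of their polytopes. A point $R\in\mathcal C$ is *maximal for user $i$* if $R_i$ alone cannot be increased within $\mathcal C$.

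We need one standard estimate (see, e.g., [6]). If $|V|\le b$, the density $p(w)=\mathbf E\,\varphi(w-V)$ of $V+N$ satisfies
$$\varphi(|w|+b)\le p(w)\le\varphi\big((|w|-b)^+\big).\tag{1}$$
Thus $-\log p$ is positive, is $O(1+w^2)$, and tends to infinity with $|w|$. If uniformly bounded $V_n$ converge in law, the densities of $V_n+N$ converge pointwise. By (1) and dominated convergence, so do the entropies. Hence **$J$ is continuous in $(y,F)$**.

## III. Nodes without Energy Storage

### A. GMAC with fixed peak powers

**Theorem 1.** *Consider the $M$-user GMAC with fixed peak powers.*

*(a) The polytope of any admissible independent inputs is contained in the polytope of some admissible independent finite inputs.*

*(b) Every point of $\mathcal C$, and so every boundary point, is achieved by time sharing among at most $M+1$ tuples of independent finite inputs. An extreme point needs only one tuple.*

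*(c) If $R$ is maximal for user $i$, then that user's input is finite in every tuple of every time sharing that achieves $R$.*

The proof rests on the following lemma.

**Lemma 1 (replacement).** *Fix $y$, $F$ and $i$, and suppose that $X(i)$ is not finite. Then $F_i$ can be replaced by a law in $\mathcal F_0$ so that $J_S$ strictly increases for every $S\ni i$. The other $J_S$ do not change.*

*Proof.* Write $X=X(i)$ and $A=\sqrt{y_i}>0$. For $S\ni i$, let $Z_S=\sum_{j\in S\setminus\{i\}}X(j)$, and let $p_S$ be the density of $W_S=X+Z_S+N$. We must increase all the entropies $h(W_S)$. Define
$$g_S(x)=-\mathbf E\log p_S(x+Z_S+N)-h(W_S),\qquad x\in\mathbb R,$$
so that $\mathbf E\,g_S(X)=0$.

*Choosing a weight.* By (1) and Fatou's lemma, $g_S(x)\to\infty$ as $x\to\infty$. With $\psi_S(w)=-\mathbf E\log p_S(w+Z_S)=O(1+w^2)$, we also have
$$g_S(x)+h(W_S)=e^{-x^2/2}\int e^{xw}\,\psi_S(w)\varphi(w)\,dw .$$
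Since $\int e^{|xw|}\psi_S(w)\varphi(w)\,dw<\infty$, expanding $e^{xw}$ shows that $g_S$ is an everywhere convergent power series. Every convex combination of the $g_S$ is therefore analytic and tends to infinity, so it has finitely many zeros in $[-A,A]$.

Let $u$ be a convex combination of the $g_S$ with the smallest value of $s=\mathbf E\,u(X)^2$. As $X$ is not finite, $s>0$. Moving $u$ towards $g_S$ cannot decrease $s$, which gives
$$\mathbf E[u(X)g_S(X)]\ge s\qquad\text{for every }S\ni i.\tag{2}$$

*Reweighting.* Fix $0<t<1$ with $t|u|\le\frac12$ on $[-A,A]$, and multiply the law of $X$ by $1+tu$. Since $\mathbf E\,u(X)=0$, the result is again a probability law on $[-A,A]$. By Bayes' rule, the density $p_S$ changes to
$$q_S=(1+tr_S)\,p_S,\qquad r_S(w)=\mathbf E[u(X)\mid W_S=w].$$
Here $\int r_S\,p_S=0$, and $\int r_S^2\,p_S\le s$ by Jensen's inequality. Using $\log(1+z)\le z$ and then (2),
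$$
\begin{aligned}
h(q_S)&=-\int q_S\log p_S-\int q_S\log(1+tr_S)\\
&\ge h(W_S)+\mathbf E\big[(1+tu(X))\,g_S(X)\big]-\int(1+tr_S)\,tr_S\,p_S\\
&\ge h(W_S)+ts-t^2s\;>\;h(W_S).
\end{aligned}
$$

*Quantizing.* There are finitely many of these strict inequalities, $J$ is continuous, and $\mathcal F_0$ is dense. So they all survive when the reweighted law of $X/A$ is replaced by a close enough member of $\mathcal F_0$. ∎

*Proof of Theorem 1.* Let $y$ be the vector of peak powers.

(a) For $i=1,\dots,M$ in turn, apply Lemma 1 if $X(i)$ is not finite. No $J_S$ decreases, and at the end all inputs are finite.

(b) Since $J$ is continuous and $\mathcal F^M$ is compact, the union $\bigcup_F\mathcal R(J(y,F))$ is compact. Its convex hull is then closed and equals $\mathcal C$. By Carathéodory's theorem, each point of $\mathcal C$ is a convex combination of at most $M+1$ points of the union. An extreme point belongs to the union itself. Now apply (a).

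(c) Suppose that user $i$ is not finite in one of the tuples. Lemma 1 strictly relaxes every constraint on $R_i$ in that tuple's polytope and leaves the others unchanged. So $R_i$ alone can be increased. ∎

### B. GMAC with harvested energy

All encoders see the whole state, so their input laws may depend on it. A *policy* is a Borel map $\pi:[0,\infty)^M\to\mathcal F^M$. Its rate bounds are
$$v(\pi)=\mathbf E\,J(Y,\pi(Y)),$$
and its polytope is $\mathcal R(v(\pi))$. For two users these are the three averaged mutual informations of [1, Theorem 2]. A policy is *finite* if in each state all its inputs are finite. Thus independence and discreteness of the inputs are conditional on the state.

**Theorem 2.** *Let the energy vectors be i.i.d. and known to all encoders and the decoder, with $\mathbf E\log(1+Y(i))<\infty$ for each $i$. Then*
$$\mathcal C=\operatorname{conv}\bigcup_{\pi}\mathcal R(v(\pi)),\tag{3}$$
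*and this convex hull is already closed. Every point of $\mathcal C$ is achieved by time sharing among at most $M+1$ finite policies, and an extreme point needs only one. If $R$ is maximal for user $i$, then in every time sharing that achieves $R$, each policy gives user $i$ a finite input in almost every state.*

*Proof.* We first show that finite policies suffice, and then check (3) by the usual coding arguments.

*Discreteness.* Enumerate $\mathcal F_0$, and fix a policy $\pi$ and a user $i$. In state $y$, replace $\pi_i(y)$ by the first member of $\mathcal F_0$ that strictly increases $J_S$ for all $S\ni i$. If there is none, keep $\pi_i(y)$. The new map is Borel because $J$ is continuous. By Lemma 1, user $i$ is now finite in every state, and no $J_S$ has decreased. Doing this for each user gives a finite policy whose polytope contains that of $\pi$.

If the replacement for user $i$ occurs with positive probability, then $v_S$ strictly increases for every $S\ni i$. Given (3), the remaining assertions therefore follow exactly as in Theorem 1.

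*Achievability in (3).* Fix $\pi$ and use Shannon strategies. Encoder $i$ chooses a letter $\xi_i\in(0,1)$, and in state $y$ it sends $\sqrt{y_i}$ times the $\xi_i$-quantile of $\pi_i(y)$. This defines a memoryless MAC with inputs $\xi_i$ and output $(W,Y)$, on which the energy constraints always hold. For independent uniform letters,
$$I(\xi_S;W,Y\mid\xi_{S^c})=I(\xi_S;W\mid\xi_{S^c},Y)=v_S(\pi).$$
The coding theorem and time sharing give the inclusion $\supset$ in (3).

*Converse in (3).* Let $K$ be the set of all vectors $v(\pi)$. It is bounded, because $0\le J_S(y,F)\le\frac12\log(1+\sum_i y_i)$. Appendix A shows that $\operatorname{conv}K$ is compact. For finitely many states this is immediate from continuity.

Take codes of length $n$ with messages $m_i$ and vanishing error probability. Fano's inequality gives
$$
\begin{aligned}
n\sum_{i\in S}R_i-o(n)&\le I(m_S;W^n\mid m_{S^c},Y^n)\\
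&\le\sum_{k=1}^n\Big[h\Big(\sum_{i\in S}X_k(i)+N_k\,\Big|\,Y^n\Big)-h(N)\Big].
\end{aligned}
$$
Given $Y^n$, the inputs in slot $k$ are independent. If we fix all states other than $Y_k$, their conditional laws form a policy in the variable $Y_k$, which still has the law of $Y$. So the vector of right-hand sides, divided by $n$, is an average of points of $K$ and lies in $\operatorname{conv}K$. By compactness, every $R\in\mathcal C$ lies in $\mathcal R(v)$ for some convex combination $v=\sum_j\lambda_jv(\pi_j)$.

Finally we use a standard fact about MAC polytopes [14]. The rate bounds are nondecreasing submodular functions of $S$, with $v_\emptyset=0$. For any such function, $\mathcal R(v)$ is the convex hull of the successive decoding points. These are given by $R_{i_l}=v_{\{i_1,\dots,i_l\}}-v_{\{i_1,\dots,i_{l-1}\}}$ along a list of distinct users, with the other rates zero. They are linear in $v$, so $\mathcal R(v)=\sum_j\lambda_j\mathcal R(v(\pi_j))$. This proves (3), and the hull is closed because $\mathcal C$ is. ∎

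*Remark.* The moment condition holds whenever the mean harvested energy is finite, and it serves only to keep the region bounded. Suppose that it fails exactly for the users in a set $T$, and give these users uniform inputs. For $i\in S\cap T$ we have $J_S\ge\max\{0,\log(2\sqrt{y_i})-h(N)\}$, so $v_S=\infty$. This remains true after the replacement by finite inputs. The rates of the users in $T$ are therefore unconstrained, and the proof above applies to the bounds with $S\cap T=\emptyset$.

## IV. Conclusions

On a real GMAC with bounded inputs, a user with infinite support can improve all of its rate bounds at once by switching to a finite input. This one fact shows that finite inputs and time sharing achieve the capacity region under fixed peak powers. Applied state by state, it gives the same conclusion for bufferless harvesters whose i.i.d. arrivals are known to all terminals.

## Appendix A: Compactness of $\operatorname{conv}K$

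This is a form of Aumann's theorem on integrals of set-valued maps [15]. For completeness we prove it, using Olech's extreme point argument [16] and the selection procedure of [17].

The set $L=\operatorname{conv}\overline K$ is compact and is the convex hull of its extreme points. It suffices to show that each extreme point $e$ lies in $K$. Since $e\in\overline K$, there are policies with $v(\pi_n)\to e$. Put $f_n(y)=J(y,\pi_n(y))$.

Fix $S$. Use $\pi_n$ on the set $\{f_{n,S}\ge f_{l,S}\}$ and $\pi_l$ off it, and also form the policy with the two roles exchanged. The resulting points $a,a'\in K$ satisfy
$$a+a'=v(\pi_n)+v(\pi_l),\qquad a_S-a'_S=\mathbf E\,|f_{n,S}(Y)-f_{l,S}(Y)|.$$
As $n,l\to\infty$, the midpoint of $a$ and $a'$ tends to the extreme point $e$ of the compact set $L$. This forces $a-a'\to0$. Hence $(f_n)$ is Cauchy in $L^1$. After passing to a subsequence, it converges almost surely to some $f$ with $\mathbf E f(Y)=e$.

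Let $\Gamma(y)$ be the nonempty compact set of cluster points of $(\pi_n(y))$. For fixed $G$, the distance $d(G,\Gamma(y))=\liminf_n d(G,\pi_n(y))$ is Borel in $y$. Enumerate $\mathcal F_0^M$. Let $c_j(y)$ be its first member at distance less than $2^{-j}$ from $\Gamma(y)$ and, if $j>1$, less than $2^{2-j}$ from $c_{j-1}(y)$. Such a member exists by density. The Borel maps $c_j$ converge to a policy $\pi$ with $\pi(y)\in\Gamma(y)$. By continuity, $J(Y,\pi(Y))=f(Y)$ almost surely, so $e=v(\pi)\in K$. ∎
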